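# A Short Convergence Proof for an Adaptive Variable-Metric Algorithm in Nondifferentiable Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem for Uryas'ev's variable-metric algorithm with exact line search. The objective function is convex on $R^n$ and strictly convex on its compact initial level set; the matrix stepsizes are square summable and have a divergent sum. The proof follows one auxiliary point, which performs normalized subgradient steps, and estimates its distance to the minimizer. The same argument covers bounded stepsizes with a divergent sum, as well as the symmetric matrix update.

**Key Words.** Nonsmooth optimization, variable-metric algorithms, subgradient methods, exact line search.

## 1. Introduction

Uryas'ev (Ref. 1) proposed minimizing a convex function by steps along $-Hg$, where $g$ is a subgradient and the matrix $H$ is itself corrected by subgradient steps. Updates of this kind are now studied under the name of hypergradient descent (see, for example, Refs. 2 and 3, where convergence is analyzed for smooth functions).

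We regard Theorem 4.2 of Ref. 1 as the main result of that paper. It concerns a nonsmooth function that is strictly convex on a compact level set, and it states that the algorithm with exact line search reaches the accuracy $2\nu L$. Here, $\nu$ is the smallest accepted step length and $L$ is a Lipschitz constant. The original proof, the only one known to us, has four parts:

- a trace estimate that bounds the matrices over the whole run;
- a lemma on line searches, quoted from Ref. 4;
- an inclusion of nearby subgradients in an $\epsilon$-subdifferential, together with properties of that set, also quoted from Ref. 4;
- a proof that the matrices are unbounded if the theorem fails, based on the shortest $\epsilon$-subgradient.

We prove the same theorem, with the same assumptions and constant, in Section 3. The line-search lemma is proved directly. The other three parts give way to a distance estimate for the point $x-Hg$, so that matrix norms, $\epsilon$-subdifferentials, and minimum-norm elements are not needed. Section 4 weakens the stepsize condition and treats symmetric matrices. Section 5 reproves the other nonsmooth result of Ref. 1, its Theorem 4.1. The results of Ref. 1 for smooth functions are not considered.

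The tools are classical. The distance estimate is that of Shor (Ref. 5), and it is close to Novikoff's proof for the perceptron (Ref. 6). Lemma 3.2 below is a version of a bound of Nesterov (Ref. 7); see Ref. 8 for a recent account of the estimates of Shor and of this bound. A distance estimate is used in Ref. 1 itself, but only for the algorithm without line search, where the test points perform subgradient steps. Our contribution is to observe that, with line search, the estimate applies to a point that the algorithm need never visit.

## 2. Essence of the Approach

As in Ref. 1, the function $f:R^n\to R$ is convex throughout, and hence continuous. We write $f^*$ for its minimum value and $\partial f$ for its subdifferential. The *normalization* of a vector $h$ is $h/\|h\|$ if $h\ne0$, and is $0$ otherwise.

During an inner loop of the algorithm, a point $x$ and a subgradient $g\in\partial f(x)$ stay fixed. The matrix changes according to

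$$H_{i+1}=H_i+\lambda\,\xi_i g^T,$$

where $\lambda>0$ is the current stepsize and $\xi_i$ is a normalized subgradient at a test point. Multiplying by $g$, we find that the point $z_i=x-H_ig$ obeys

$$z_{i+1}=z_i-\lambda\|g\|^2\xi_i. \tag{1}$$

This is a subgradient step, except that $\xi_i$ is computed at the test point and not at $z_i$. The line search makes up for the difference, since it provides the inequality $\langle\xi_i,x-z_i\rangle\le0$.

## 3. Convergence for Nonsmooth Functions

Fix $\nu>0$ and positive numbers $\lambda_0,\lambda_1,\ldots$. The following is Algorithm 4.2 of Ref. 1.

**Algorithm 3.1.**

Step 1. Choose $x^0$ and $g^0\in\partial f(x^0)$. Put $s=i=j=0$ and $H_0^0=I$.

Step 2.

- (i) Let $\rho_{si}$ minimize $f(x^s-\rho H_i^sg^s)$ over $\rho\ge0$. Put $x_i^s=x^s-\rho_{si}H_i^sg^s$.
- (ii) Choose $g_i^s\in\partial f(x_i^s)$ with $\langle g_i^s,H_i^sg^s\rangle\le0$. Let $\xi_i^s$ be its normalization.
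- (iii) Put $H_{i+1}^s=H_i^s+\lambda_j\xi_i^s(g^s)^T$. Increase $j$ by one.
- (iv) If $\|x_i^s-x^s\|<\nu$, increase $i$ by one and go to (i).

Step 3. Put $x^{s+1}=x_i^s$, $g^{s+1}=g_i^s$, $H_0^{s+1}=H_{i+1}^s$. Increase $s$ by one, reset $i$ to zero, and go to Step 2.

Denote

$$T=\{y\in R^n: f(y)\le f(x^0)\}.$$

By (i), all the points $x^s$ and $x_i^s$ lie in $T$. Ref. 1 writes $\rho>0$ in (i); admitting $\rho=0$ excludes no run and ensures that the minimum is attained when $T$ is compact. The choice in (ii) is possible because the derivative of $f$ at $x_i^s$ in the direction $-H_i^sg^s$ is nonnegative.

**Theorem 3.1** (Ref. 1, Theorem 4.2). Let $T$ be compact, let $f$ be strictly convex on $T$, and let $L$ be a Lipschitz constant of $f$ on $T$. Suppose that

$$\sum_{j=0}^\infty\lambda_j=\infty,\qquad\sum_{j=0}^\infty\lambda_j^2<\infty. \tag{2}$$

Then, the counter $s$ in Algorithm 3.1 reaches a final value $\bar s$, and

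$$f(x^{\bar s})-f^*\le2\nu L.$$

We first establish two lemmas under these assumptions on $f$. Let $x^*\in T$ be the minimizer.

**Lemma 3.1.** Step 3 is executed only finitely many times.

**Proof.** By strict convexity and compactness, there is $m>0$ such that

$$f\Big(\frac{p+q}2\Big)\le\frac{f(p)+f(q)}2-m,\qquad\text{for all }p,q\in T\text{ with }\|p-q\|\ge\nu.$$

Take $p=x^s$ and $q=x^{s+1}$. Their midpoint lies on the search ray, so the left side is at least $f(x^{s+1})$. Hence, $f(x^{s+1})\le f(x^s)-2m$. Since $f\ge f^*$, this can occur only finitely often. □

**Lemma 3.2.** If $y\in T$ and $\xi$ is the normalization of a subgradient at $y$, then

$$f(y)-f^*\le L\langle\xi,y-x^*\rangle.$$

**Proof.** If $\xi=0$, both sides vanish. Otherwise, the ray $x^*+t\xi$, $t\ge0$, leaves the bounded set $T$. By continuity, it contains a point $p=x^*+t\xi$ with $f(p)=f(y)$. The subgradient inequality gives $\langle\xi,p-y\rangle\le0$, that is, $t\le\langle\xi,y-x^*\rangle$. Since $p,x^*\in T$, we also have $f(y)-f^*=f(p)-f(x^*)\le Lt$. □

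**Proof of Theorem 3.1.** By Lemma 3.1, the counter $s$ has a final value $\bar s$, whose inner loop never ends. Write $x,g,H_i,\xi_i$ for $x^{\bar s},g^{\bar s},H_i^{\bar s},\xi_i^{\bar s}$, and $y_i$ for $x_i^{\bar s}$. Put $z_i=x-H_ig$. By Step 2(iv) and (ii), for every $i\ge0$,

$$\|y_i-x\|<\nu,\qquad\langle\xi_i,x-z_i\rangle\le0. \tag{3}$$

The Lipschitz condition, Lemma 3.2, and (3) give

$$\begin{aligned}
f(x)-f^*&\le\nu L+f(y_i)-f^*\\
&\le\nu L+L\langle\xi_i,\,(y_i-x)+(x-z_i)+(z_i-x^*)\rangle\\
&\le2\nu L+L\langle\xi_i,z_i-x^*\rangle.
\end{aligned} \tag{4}$$

Suppose that $f(x)-f^*>2\nu L$. Then, $g\ne0$ and $L>0$, and (4) yields

$$\langle\xi_i,z_i-x^*\rangle\ge c:=(f(x)-f^*)/L-2\nu>0,\qquad i\ge0. \tag{5}$$

By (1), $z_{i+1}=z_i-a_i\xi_i$, where $a_i=\lambda_{k+i}\|g\|^2$ and $k$ is the value of $j$ at the start of the final loop. Consequently,

$$\|z_{i+1}-x^*\|^2\le\|z_i-x^*\|^2-2ca_i+a_i^2.$$

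Summing over $i$, we get

$$2c\sum_{i=0}^\infty a_i\le\|z_0-x^*\|^2+\sum_{i=0}^\infty a_i^2,$$

which contradicts (2). □

**Remark 3.1.** The proof in Ref. 1 uses the bound $\|h\|\le L$ for subgradients $h$ at points of $T$. This can fail on the boundary of $T$. For $f(x)=x^2+10\max\{|x|-1,0\}$ and $x^0=1$, one may take $L=2$, while $\partial f(1)=[2,12]$. Lemma 3.2 uses only the Lipschitz condition on $T$, as the theorem is stated.

## 4. Algorithm with Bounded Stepsizes or Symmetric Matrices

Section 5 of Ref. 1 proposes replacing the update in Step 2(iii) by

$$H_{i+1}^s=H_i^s+\lambda_j\big(\xi_i^s(g^s)^T+g^s(\xi_i^s)^T\big), \tag{6}$$

and asserts that the convergence proof carries over. Rescaling the auxiliary point and changing the norm covers this update. It also removes the need for square summability, so that constant stepsizes are allowed.

**Theorem 4.1.** Let $f$, $T$, and $L$ be as in Theorem 3.1. Suppose that $0<\lambda_j\le\Lambda<\infty$ for all $j$ and $\sum_j\lambda_j=\infty$. Then, the conclusion of Theorem 3.1 holds for Algorithm 3.1, both with the original update and with (6).

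**Proof.** Lemmas 3.1 and 3.2 do not depend on the update or on the stepsizes. Keep the notation of the preceding proof, suppose again that $f(x)-f^*>2\nu L$, and define $c>0$ as in (5). This time, put

$$z_i=x-\tau H_ig,\qquad\tau=c/(2\Lambda\|g\|^2).$$

Since $\tau>0$, the relations (3) still hold, and so do (4) and (5). Moreover,

$$z_{i+1}=z_i-\tau\lambda_{k+i}M\xi_i,$$

where $M=\|g\|^2I$ for the original update and $M=\|g\|^2I+gg^T$ for (6). In both cases, $M$ is symmetric positive definite and $\langle\xi_i,M\xi_i\rangle\le2\|g\|^2$. The nonnegative numbers $V_i=\langle z_i-x^*,M^{-1}(z_i-x^*)\rangle$ therefore satisfy

$$V_{i+1}\le V_i-2\tau c\lambda_{k+i}+2\tau^2\lambda_{k+i}^2\|g\|^2\le V_i-\tau c\lambda_{k+i}.$$

This contradicts $\sum_j\lambda_j=\infty$. □

## 5. Algorithm without Line Search

Fix $\epsilon>0$ and positive numbers $\rho_s$ and $\lambda_{si}$. Algorithm 4.1 of Ref. 1 is obtained from Algorithm 3.1 by four changes in Step 2:

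- In (i), the test point is $x_i^s=x^s-\rho_sH_i^sg^s$.
- In (ii), any $g_i^s\in\partial f(x_i^s)$ may be chosen, and the algorithm stops if $g_i^s=0$.
- In (iii), the stepsize is $\lambda_{si}$.
- In (iv), the inner loop continues if $f(x_i^s)>f(x^s)-\epsilon$.

Here, the inner loop is exactly the subgradient method, and the standard argument for that method applies (see, for example, Ref. 9). We include it for completeness. It gives Theorem 4.1 of Ref. 1 without the assumption that the set of minimizers is bounded.

**Theorem 5.1.** Let the convex function $f$ have a nonempty set $X^*$ of minimizers. Suppose that $\sum_i\lambda_{si}=\infty$ and $\sum_i\lambda_{si}^2<\infty$ for each $s$. Then, either the algorithm stops at a minimizer, or $s$ reaches a final value $\bar s$ with $f(x^{\bar s})\le f^*+\epsilon$ and the points $x_i^{\bar s}$ converge to a point of $X^*$ as $i\to\infty$.

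**Proof.** Suppose that the algorithm does not stop. Each execution of Step 3 lowers $f$ by at least $\epsilon$, so there is a final value $\bar s$. We use the earlier notation and write $g_i$ for $g_i^{\bar s}$. If $g=0$, then $y_i=x\in X^*$ for all $i$. Otherwise, $y_{i+1}=y_i-a_i\xi_i$ with $a_i=\rho_{\bar s}\lambda_{\bar si}\|g\|^2>0$. For every $p\in X^*$, the subgradient inequality gives

$$\|y_{i+1}-p\|^2\le\|y_i-p\|^2-2a_i(f(y_i)-f^*)/\|g_i\|+a_i^2. \tag{7}$$

Thus, $\|y_i-p\|^2+\sum_{l\ge i}a_l^2$ is nonincreasing, and $\|y_i-p\|$ converges. In particular, the points $y_i$ are bounded, and hence so are the subgradients $g_i$.

Summing (7) now shows that $\liminf f(y_i)=f^*$. Some subsequence of $\{y_i\}$ therefore tends to a point $p\in X^*$. For this $p$, the limit of $\|y_i-p\|$ is zero, so $y_i\to p$ and $f(y_i)\to f^*$. Finally, $f(x)<f(y_i)+\epsilon$ for all $i$, whence $f(x)\le f^*+\epsilon$. □

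## References

1. Uryas'ev, S. P., *New Variable-Metric Algorithms for Nondifferentiable Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 71, pp. 359–388, 1991.
2. Baydin, A. G., Cornish, R., Martínez Rubio, D., Schmidt, M., and Wood, F., *Online Learning Rate Adaptation with Hypergradient Descent*, arXiv:1703.04782, 2017.
3. Chu, Y. C., Gao, W., Ye, Y., and Udell, M., *Provable and Practical Online Learning Rate Adaptation with Hypergradient Descent*, arXiv:2502.11229, 2025.
4. Dem'yanov, V. F., and Vasil'ev, L. V., *Nondifferentiable Optimization*, Springer, New York, New York, 1985.
5. Shor, N. Z., *Minimization Methods for Nondifferentiable Functions*, Springer-Verlag, Berlin, Germany, 1985.
6. Novikoff, A. B. J., *On Convergence Proofs on Perceptrons*, Proceedings of the Symposium on the Mathematical Theory of Automata, Vol. 12, pp. 615–622, 1962.
7. Nesterov, Yu. E., *Minimization Methods for Nonsmooth Convex and Quasiconvex Functions*, Ekonomika i Matematicheskie Metody, Vol. 20, pp. 519–531, 1984 (in Russian).
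8. Grimmer, B., *Convergence Rates for Deterministic and Stochastic Subgradient Methods without Lipschitz Continuity*, arXiv:1712.04104, 2017.
9. Correa, R., and Lemaréchal, C., *Convergence of Some Algorithms for Convex Minimization*, Mathematical Programming, Vol. 62, pp. 261–275, 1993.
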